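# ONE STEP, FINITELY MANY OUTPUTS: THE OPTIMAL STUDENT OF SCORE DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Score distillation fits a one-step generator to a teacher diffusion model at noise levels bounded away from zero. We ask what the clean output of the generator looks like when this objective is actually minimized. For Score Identity Distillation (SiD) with an exact surrogate and bounded generators, we prove that an arbitrarily small diffuse random error in the teacher almost surely leaves the optimal student with finitely many outputs, in every dimension $d$. If the data have a density and the teacher's mean-square error is of order $\epsilon$, the number of outputs has order $n_\epsilon^d$, where $n_\epsilon=\log(1/\epsilon)/\log\log(1/\epsilon)$. In dimension one it is $(1/2+o(1))n_\epsilon$. The effect survives inexact optimization. For fixed $\beta>0$, every student within $\epsilon^{1+\beta}$ of the optimal value is at total-variation distance $1-o(1)$ from the data and at Wasserstein distance of order $1/n_\epsilon$. The threshold exponent one is sharp.

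## 1 INTRODUCTION

Score distillation replaces iterative diffusion sampling by a single generator evaluation. In SiD (Zhou et al., 2024), the generator's samples are noised, and the score of the resulting law is matched to the teacher's score over a range of noise levels $[t_0,T]$.

Anonymous (2026) recently bounded the total-variation distance between the student and the data after both are noised to level $t_0>0$. Their guarantee for the clean output is weaker: the student is close in total variation to some law that is close to the data in Wasserstein distance. They also compute an optimal student, but only within a Gaussian family. The weaker guarantee might be an artifact of the analysis, since with an exact teacher the unique optimal student is the data distribution itself. This raises the following question.

*If the teacher is almost exact, what kind of distribution is the optimal student, and does training toward it bring the clean output close to the data?*

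We show that the optimal student is a finite table of samples. This holds almost surely once the teacher contains a diffuse random component, however small (Theorem 3.3). We determine the order of the table's size in every dimension and its leading constant in dimension one (Theorem 3.5). We then locate the optimization accuracy at which the degeneration becomes unavoidable (Theorem 3.6). The data distribution is within $O(\epsilon)$ of optimal, while every student within $\epsilon^{1+\beta}$ of optimal is asymptotically singular to the data.

The proofs rest on a sensitivity argument. A student with many atoms can change a high-order moment by reweighting them, so that moment responds strongly to changes in the teacher. A moment of a bounded law has little room to move, and therefore cannot respond strongly for most teachers. The main obstacle is that the teacher enters the objective quadratically, so the effect of a perturbation depends on the teacher being perturbed. We construct teacher-dependent perturbations that act almost exclusively on one prescribed moment.

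### 1.1 Related Work

**Theory of score distillation.** The population objectives of SiD and its relatives are identified by Zhou et al. (2024), Luo et al. (2024) and Kornilov et al. (2026). For an exact teacher they are minimized by the data. Chen et al. (2025) analyze a linear student of a teacher trained on noisy data. The guarantees of Anonymous (2026) allow general inexact teachers. Our results show that their Wasserstein–TV statement for the clean output cannot be strengthened to total variation.

**Discrete optimizers.** By the I-MMSE identity (Guo et al., 2005), the SiD objective is a linear cost minus $2[I(X_0;X_{t_0})-I(X_0;X_T)]$. Minimizing it is thus a Gaussian wiretap problem with an input cost. Discreteness of optimal scalar inputs goes back to Smith (1971); see Ozel et al. (2015) and Favano et al. (2022) for wiretap channels. These arguments count zeros of an analytic function, which need not be isolated when $d\ge2$.

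The closest results concern the nonparametric maximum likelihood estimator for Gaussian mixtures. Polyanskiy & Wu (2020) prove that it has $O(\log n)$ atoms for $n$ scalar samples under a subgaussian mixing law, and Han et al. (2026) establish self-regularization in all dimensions. Jiang (2026) shows that a small random reweighting of the likelihood forces $O((\log n/\log\log n)^d+\log n)$ atoms. The principle that random perturbation yields sparsity of this order therefore precedes our work. Those theorems do not cover an objective driven by an arbitrary vector field. We also know of no counterpart to our sharp threshold for all approximate minimizers.

**Techniques.** We count atoms by integration by parts, adapting the degrees-of-freedom method of Stein (1981) and Meyer & Woodroofe (2000). Our lower bound on the count is the usual moment argument for finite Gaussian mixtures (see Ma et al., 2024).

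## 2 BACKGROUND

### 2.1 Notation

Fix $d\ge1$, $B>0$ and $0<t_0<T$. Let $K=[-B,B]^d$, and let $\mathcal P(K)$ be the set of probability measures on $K$. We write $|\cdot|$ for the Euclidean norm and for the order of a multi-index, and $\iint$ for integration over $(y,t)\in\mathbb R^d\times[t_0,T]$. Total variation takes values in $[0,1]$, $W_1$ is the 1-Wasserstein distance, and $\mathcal L$ denotes a law.

### 2.2 Diffusion Models

We use the Brownian schedule $X_t=X_0+\sqrt t\,\xi$, with $\xi$ standard Gaussian. Let $\gamma_t$ be the density of $\sqrt t\,\xi$. A law $P$ has noised law $P_t$, with density $p_t=P*\gamma_t$ and score $s^P_t=\nabla\log p_t$. A *teacher* is a continuous field $s:\mathbb R^d\times[t_0,T]\to\mathbb R^d$ with
$$[s]:=\sup_{y,t}\frac{|s_t(y)|}{1+|y|}<\infty .$$
Its denoiser is $f_t(y)=y+ts_t(y)$. A teacher need not be a gradient.

### 2.3 The Optimal SiD Student

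When the score surrogate is exact, each of the fused objectives in Anonymous (2026, Section 2.3) equals
$$\mathcal S_s(P):=\iint |s^P_t-s_t|^2\,p_t, \tag{2.1}$$
where $P$ is the generator's output law. As in their approximation theorem, we consider bounded generators, so that $P\in\mathcal P(K)$. The objective has a unique minimizer $P^\star$ on $\mathcal P(K)$ by Lemma A.2. We call it the *optimal student* and let $N\le\infty$ be the number of points in its support.

## 3 MAIN RESULTS

Section 3.1 describes the teacher's error. Section 3.2 shows that $N$ is finite, Section 3.3 determines its order, and Section 3.4 treats approximate minimizers.

### 3.1 Assumptions

Some nondegeneracy is needed, because the teacher $s=s^P$ has optimal student $P$. We require that the teacher's law change little under small smooth shifts.

**Assumption 3.1** (Diffuse teacher). The teacher is random. There are an integer $m\ge1$ and $\epsilon\in(0,1)$ such that, for every $R\ge1$ and every smooth field $h$ compactly supported in $[-R,R]^d\times(t_0,T)$,
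$$\mathrm{TV}\big(\mathcal L(s+h),\mathcal L(s)\big)\le \epsilon^{-1/2}e^{mR^2}\|h\|_{C^m}.$$

**Assumption 3.2** (Accurate teacher). The fixed law $P^{\rm data}\in\mathcal P(K)$ has a density. A family of teachers indexed by $\epsilon\downarrow0$ satisfies Assumption 3.1 with a common $m$. With $\mathcal E_1:=\mathcal S_s(P^{\rm data})$ denoting the teacher's score error, both $[s]$ and $\mathcal E_1/\epsilon$ are bounded in probability.

**Example.** Let $Z$ have independent stationary centered Gaussian coordinates on $\mathbb R^{d+1}$ with spectral density $(1+|\omega|^2)^{-r}$, for an integer $r>(d+1)/2$. This Matérn field has continuous paths with $[Z]<\infty$, and its Cameron–Martin space is $H^r$. The Cameron–Martin formula and Pinsker's inequality give $\mathrm{TV}(\mathcal L(Z+h),\mathcal L(Z))\le C\|h\|_{H^r}$. Hence $s=s^0+\sqrt\epsilon\,Z$ satisfies Assumption 3.1 for *every* base teacher $s^0$ independent of $Z$. If $s^0$ is the score of a data law on $K$ with a density, Assumption 3.2 holds too.

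### 3.2 The Optimal Student Is Finitely Supported

**Theorem 3.3** (Finite support). Under Assumption 3.1, $N<\infty$ almost surely. Moreover, for every $M\ge1$ there is $C=C(d,B,t_0,T,m,M)$ such that, for all $n\ge1$,
$$\mathbb P\left(N>\binom{n+d}{d},\ [s]\le M\right)\le 2^{-n}+\frac{C^n}{\sqrt{\epsilon\,n!}}. \tag{3.1}$$

**Explanation of Theorem 3.3.** Heuristically, and up to factors $C^n$, changing a moment of degree $n$ by a constant costs $1/n!$ in the error-free objective. The teacher's error rewards one sign of that change by $\sqrt{\epsilon/n!}$. Once $n!>1/\epsilon$, the reward wins and pushes the student to the boundary of the moment space. The proof is in Appendix B.3.

The constraint on the generator can be dropped if the teacher's predictions are bounded. An example is the score of compactly supported data plus $\sqrt\epsilon\,Z/(1+|y|^2)$.

**Corollary 3.4** (Unbounded generators). Suppose that Assumption 3.1 holds and the teacher's denoiser is almost surely bounded. Then, almost surely, $\mathcal S_s$ has a unique minimizer among all laws on $\mathbb R^d$ with finite second moment, and this minimizer has finite support.

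The proof is in Appendix B.5.

### 3.3 The Number of Outputs

Recall that $n_\epsilon=\log(1/\epsilon)/\log\log(1/\epsilon)$.

**Theorem 3.5** (Size of the support). Under Assumption 3.2, for every $\delta\in(0,1)$, with probability tending to one,
$$(1-\delta)\frac{(n_\epsilon/2)^d}{d!}\le N\le(1+\delta)\frac{n_\epsilon^d}{d!}. \tag{3.2}$$
If $d=1$, then $N/n_\epsilon\to1/2$ in probability.

The leading constants do not depend on the data density, on the law of the teacher's error, or on $B$, $t_0$ and $T$. The proof is in Appendix C.2.

### 3.4 Near the Optimum: A Sharp Threshold for Overtraining

Finite support alone says little about trained networks, because laws with densities come arbitrarily close to the optimal value. The next theorem applies to every sufficiently well-trained generator, whatever its architecture.

**Theorem 3.6** (Approximate minimizers). Suppose that Assumption 3.2 holds, and fix $\beta\in(0,1]$. With probability tending to one, there is a set $E\subset K$ of volume at most $(\log(1/\epsilon))^{-\beta/9}$ such that every $P\in\mathcal P(K)$ with
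$$\mathcal S_s(P)\le\mathcal S_s(P^\star)+\epsilon^{1+\beta} \tag{3.3}$$
satisfies
$$P(E)\ge1-\epsilon^{\beta/2},\qquad \mathrm{TV}(P,P^{\rm data})\ge1-o(1),\qquad \frac c{n_\epsilon}\le W_1(P,P^{\rm data})\le\frac C{n_\epsilon}.$$
The $o(1)$ is uniform in $P$, and $c,C>0$ depend only on $d$, $B$ and $P^{\rm data}$.

The exponent one in (3.3) is sharp, since $P^{\rm data}$ is within $\mathcal E_1=O_{\mathbb P}(\epsilon)$ of optimal. The proof is in Appendix C.3.

**Restoring total variation.** A vanishing amount of output noise repairs these students. Indeed,
$$\mathrm{TV}(P_{\sigma^2},P^{\rm data})\le \frac{W_1(P,P^{\rm data})}{2\sigma}+\mathrm{TV}(P^{\rm data}_{\sigma^2},P^{\rm data}),$$
which tends to zero if $\sigma\to0$ and $\sigma n_\epsilon\to\infty$.

## 4 CONCLUSIONS AND DISCUSSIONS

With a positive noise cutoff and a diffusely perturbed teacher, the SiD objective selects a quantization of the data. The number of outputs grows only polylogarithmically with the teacher's accuracy. Every student optimized polynomially beyond that accuracy is nearly singular to the data.

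The results have several limits. For $d\ge2$, the constants in (3.2) differ by a factor $2^d$. The asymptotics hold for fixed $d$ and $t_0$, and describe fine-scale quantization rather than the loss of whole modes. Assumption 3.1 idealizes the teacher's error as infinite-dimensional, and we do not derive it from a training procedure. Finally, we do not analyze how quickly training reaches (3.3).

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A THE OBJECTIVE AS A CONVEX PROGRAM

Unless stated otherwise, constants $C,c>0$ depend only on $d,B,t_0,T,m,M$ and may change between occurrences.

### A.1 Gaussian Estimates

Uniformly in $P\in\mathcal P(K)$ and $t\in[t_0,T]$, the mixture formula and Tweedie's formula give
$$e^{-C(1+|y|)}\le\frac{p_t(y)}{\gamma_t(y)}\le e^{C(1+|y|)},\qquad |s_t^P(y)+y/t|\le C. \tag{A.1}$$
These bounds justify the differentiations under the integral sign below. Theorem 1.2 of Bardet et al. (2018) gives the Poincaré inequality
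$$\mathrm{Var}_{P_t}(g)\le te^{4dB^2/t}\,\mathbb E_{P_t}|\nabla g|^2. \tag{A.2}$$

For a compactly supported signed measure or distribution $\mu$, put $\mu_t=\mu*\gamma_t$ and define the normalized moments $a_l(\mu)=\int x^l\,d\mu/\sqrt{l!}$. The Hermite polynomials $H_{l,t}(y)=\mathbb E(y+i\sqrt t\,\xi)^l$ satisfy
$$\sqrt{l!}\,a_l(\mu)=\int H_{l,t}\,\mu_t,\qquad \partial_x^l\gamma_t(y-x)=t^{-|l|}(H_{l,t}\gamma_t)(y-x). \tag{A.3}$$
Applying $(bu^2)^k/k!\le e^{bu^2}$ to each coordinate gives
$$H_{l,t}(y)^2\le2^d\,l!\,b^{-|l|}e^{b|y|^2},\qquad 0<b\le1/(4T). \tag{A.4}$$

Let $\nu_l=(-1)^{|l|}\partial^l\delta_0/\sqrt{l!}$, so that $a_l(\nu_l)=1$. Let $\mathcal M$ be the span of the $\nu_l$ with $l\ne0$ and of the signed measures on $K$ with total mass zero. On $\mathcal M$ define
$$\langle\mu,\nu\rangle_P=\iint\nabla\frac{\mu_t}{p_t}\cdot\nabla\frac{\nu_t}{p_t}\;p_t,\qquad \|\mu\|_*^2=\iint\mu_t^2\,e^{|y|^2/(4T)}.$$
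Write $\|\cdot\|_P$ for the norm of the first form, and put $t_1=(t_0+T)/2$.

**Lemma A.1** (Norm comparisons). There is $C_0=C_0(d,B,t_0,T)\ge1$ such that, for $P\in\mathcal P(K)$, $\mu\in\mathcal M$ and $l\ne0$:

1. $\|\mu\|_*\le C_0\|\mu\|_P$ and $\|\nu_l\|_P\le C_0^{|l|}$.
2. If $\mu$ is a measure, then $\|\mu\|_P\le\sum_{l\ne0}C_0^{|l|}|a_l(\mu)|$.
3. For $t\in[t_1,T]$ and $|j|\le3$, we have $|\partial^j\mu_t(y)|\le Ce^{-c|y|^2}\|\mu\|_*$.

*Proof.* The function $\mu_t/p_t$ has mean zero under $P_t$. Thus (A.2) and $p_t\le Ce^{-|y|^2/(4T)}$ give the first inequality. The second follows from $\|\nu\|_P^2=\iint|\nabla\nu_t-\nu_ts_t^P|^2/p_t$ together with (A.1), (A.3) and (A.4).

Taylor expansion of $\gamma_t(y-x)$ in $x$ gives $\mu_t=\sum_l a_l(\mu)(\nu_l)_t$ pointwise, and likewise for gradients. Part 2 follows by the triangle inequality and Fatou's lemma.

For part 3, write $\mu_t=\gamma_{t-u}*\mu_u$ with $u\in[t_0,(t_0+t_1)/2]$. By Cauchy–Schwarz,
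$$|\partial^j\mu_t(y)|^2\le\int\mu_u(z)^2e^{|z|^2/(4T)}dz\int|\partial^j\gamma_{t-u}(y-z)|^2e^{-|z|^2/(4T)}dz .$$
The last factor is at most $Ce^{-c|y|^2}$. Now average over $u$. □

### A.2 Optimality Conditions

Expand (2.1) as $\iint(|\nabla p_t|^2/p_t-2\nabla p_t\cdot s_t+p_t|s_t|^2)$. Its derivative in a direction $\mu$ is
$$\int\Phi_{s,P}\,d\mu=\iint(s_t^P-s_t)\cdot\big[2\nabla\mu_t-\mu_t(s_t^P+s_t)\big], \tag{A.5}$$
where the smooth function $\Phi_{s,P}(x)$ is defined by taking $\mu=\delta_x$. Put
$$\Gamma_s(\mu,h)=\iint(\nabla\mu_t-\mu_ts_t)\cdot h_t .$$
When $P$ moves with velocity $\nu$, its score moves with velocity $\nabla(\nu_t/p_t)$. If $s$ simultaneously moves with velocity $h$, the derivative of (A.5) is therefore
$$2\langle\mu,\nu\rangle_P-2\Gamma_s(\mu,h). \tag{A.6}$$
Applying Cauchy–Schwarz with weight $p_t$ in (A.5), and then (A.1), (A.3) and (A.4), also gives
$$\sup_K|\partial^l\Phi_{s,P}|\le C^{|l|}\sqrt{l!\,\mathcal S_s(P)}\qquad(l\ne0,\ [s]\le M). \tag{A.7}$$

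**Lemma A.2** (Minimizers). For every nonempty closed $\mathcal X\subset K$, the objective has a unique minimizer $P^{\mathcal X}$ on $\mathcal P(\mathcal X)$. It depends measurably on $s$ and is supported on the minimizers of $\Phi_{s,P^{\mathcal X}}$ over $\mathcal X$. Writing $\Phi^\star=\Phi_{s,P^\star}$ and $\Psi=\Phi^\star-\min_K\Phi^\star$, we have
$$\mathcal S_s(P)-\mathcal S_s(P^\star)\ge\int\Psi\,dP\qquad(P\in\mathcal P(K)). \tag{A.8}$$
Along finite grids $\mathcal X$ with mesh tending to zero, $P^{\mathcal X}\to P^\star$ weakly and $\partial^l\Phi_{s,P^{\mathcal X}}(0)\to\partial^l\Phi^\star(0)$.

*Proof.* By dominated convergence, $\mathcal S_s(P)$ and $\partial^l\Phi_{s,P}(0)$ are jointly continuous for weak convergence of $P$ and locally uniform convergence of $s$ within $\{[s]\le M\}$. By (A.6) and Lemma A.1, $\mathcal S_s$ is strongly convex with respect to $\|\cdot\|_*$. Compactness gives existence, uniqueness and continuity of the minimizer on each set $\{[s]\le M\}$.

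The support condition is first-order optimality, and (A.8) is the tangent inequality for a convex function. Rounding $P^\star$ to the grid shows that every weak limit of $P^{\mathcal X}$ is optimal, which proves the last claim. □

## B PROOFS FOR FINITE SUPPORT

Fix $M\ge1$ and set $\Lambda=2dC_0$. Throughout this section, $l\neq0$ is a multi-index and $k=|l|$.

### B.1 Perturbations That Act on One Moment

**Lemma B.1** (Steering a moment). There are $R\ge1$ and at most $C^k$ deterministic smooth fields $h_j$, compactly supported in $[-R,R]^d\times(t_0,T)$, with $e^{mR^2}\|h_j\|_{C^m}\le C^k$. There are also measurable coefficients $w_j(s)$, smooth along each $h_i$, with the following properties whenever $[s]\le M+1$. Writing $D_j$ for the derivative in $s$ along $h_j$, we have $|w_j|+|D_jw_j|\le C^k$ and
$$\Big|\sum_jw_j(s)\Gamma_s(\mu,h_j)-a_l(\mu)\Big|\le\Lambda^{-k}\|\mu\|_P\qquad(\mu\in\mathcal M,\ P\in\mathcal P(K)). \tag{B.1}$$

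*Proof.* **Step 1: local measurements.** Tile $U=[-R,R]^d$ by cubes of side $\tau<\min\{1,T-t_1\}$. For each cube, rescale a fixed smooth bump to a probability density on that cube times $(t_1,t_1+\tau)$. Multiply each bump by each coordinate vector. This gives $d(2R/\tau)^d$ fields $h_j$, with $\|h_j\|_{C^m}\le C\tau^{-(d+1+m)}$.

Fix $y\in U$ and a cube containing it. By Lemma A.1(3) and the heat equation, $\mu_t$ and $\nabla\mu_t$ differ on the corresponding space–time cell from their values at $(y,t_1)$ by at most $C\tau\|\mu\|_*$. Since $|s|\le CR$ there, the definition of $\Gamma_s$ yields
$$|\nabla\mu_{t_1}(y)|\le CR|\mu_{t_1}(y)|+C\max_j|\Gamma_s(\mu,h_j)|+C\tau R\|\mu\|_*. \tag{B.2}$$

**Step 2: a global bound.** If $\mu_{t_1}$ has a zero in $U$, apply Grönwall's inequality to (B.2) along segments starting at that zero. These segments have length at most $2\sqrt d\,R$, so
$$\int_U|\mu_{t_1}|\le e^{CR^2}\Big(\max_j|\Gamma_s(\mu,h_j)|+\tau\|\mu\|_*\Big).$$
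Otherwise $\mu_{t_1}$ has constant sign on $U$. Its total integral is zero, so $\int_U|\mu_{t_1}|\le\int_{U^c}|\mu_{t_1}|$. In both cases, Lemma A.1(3) gives
$$\|\mu_{t_1}\|_{L^1}\le e^{CR^2}\max_j|\Gamma_s(\mu,h_j)|+\big(\tau e^{CR^2}+Ce^{-cR^2}\big)\|\mu\|_*. \tag{B.3}$$

**Step 3: control of the moment.** Use (A.3), Cauchy–Schwarz, Lemma A.1(3), and (A.4) with a small $b$:
$$a_l(\mu)^2\le\|\mu_{t_1}\|_{L^1}\int\frac{H_{l,t_1}^2}{l!}|\mu_{t_1}|\le C^k\|\mu_{t_1}\|_{L^1}\|\mu\|_* .$$
Put $\theta=(C_0\Lambda)^{-k}$. In (B.3), choose first $R^2=C'k$ and then $\tau\asymp e^{-C''k}$, with $C'$ and $C''$ large. This gives
$$a_l(\mu)^2\le C^k\|\mu\|_*\max_j|\Gamma_s(\mu,h_j)|+\tfrac12\theta^2\|\mu\|_*^2 .$$
Multiply every $h_j$ by $C^k\theta^{-2}$, which preserves the claimed size bounds. With $G_s\mu=(\Gamma_s(\mu,h_j))_j$, we obtain
$$a_l(\mu)^2\le\theta^2\big(\|\mu\|_*^2+|G_s\mu|^2\big). \tag{B.4}$$

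**Step 4: duality.** By Lemma A.1(3), $a_l$ and $G_s$ extend continuously to the Hilbert completion of $(\mathcal M,\|\cdot\|_*)$. Identify $a_l$ with its Riesz representative, and set
$$r=(I+G_s^*G_s)^{-1}a_l,\qquad w(s)=G_sr .$$
Then $a_l-G_s^*w=r$ and $\|r\|_*^2+|w|^2=a_l(r)$. Applying (B.4) to $r$ shows that $\|r\|_*^2+|w|^2\le\theta^2$. Now (B.1) follows from $\|\mu\|_*\le C_0\|\mu\|_P$.

The operator $G_s$ is affine in $s$, with $\|G_s\|+\|D_jG_s\|\le C^k$, and $\|(I+G_s^*G_s)^{-1}\|\le1$. Differentiating the formula for $w$ gives $|D_jw_j|\le C^k$. □

### B.2 Integration by Parts over the Teacher

Define $D=\sum_jw_jD_j$ and the cutoff $\chi(s)=\min\{1,(M+1-[s])_+\}$.

**Lemma B.2** (Average response). Let $F$ be a bounded measurable function of the teacher. Suppose that, on every set where $[s]$ is bounded, $F$ is uniformly Lipschitz along each $h_j$. Under Assumption 3.1, each $D_jF$ exists almost surely, and
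$$|\mathbb E[\chi\,DF]|\le C^k\epsilon^{-1/2}\sup|F| .$$

*Proof.* Let $\mathcal N$ be the set where $D_jF$ fails to exist. It meets each line in direction $h_j$ in a null set. By Fubini's theorem, $\mathbb P(s+uh_j\in\mathcal N)=0$ for almost every $u$. Letting such $u$ tend to zero in Assumption 3.1 gives $\mathbb P(s\in\mathcal N)=0$.

The function $F_j=\chi w_jF$ is globally Lipschitz along $h_j$ and bounded by $C^k\sup|F|$. Assumption 3.1 gives
$$|\mathbb E[F_j(s+uh_j)-F_j(s)]|\le|u|\,C^k\epsilon^{-1/2}\sup|F| .$$
By dominated convergence, $|\mathbb E D_jF_j|\le C^k\epsilon^{-1/2}\sup|F|$. Finally, $\chi w_jD_jF=D_jF_j-F\,D_j(\chi w_j)$ almost surely, and $|D_j(\chi w_j)|\le C^k$. Sum over $j$. □

### B.3 Proof of Theorem 3.3

*Proof.* **Step 1: response on a grid.** Fix a finite set $\mathcal X\subset K$ and write $P=P^{\mathcal X}(s)$. This minimizes a strongly convex function on a finite-dimensional simplex, whose gradient is Lipschitz along $h_j$ when $[s]$ is bounded. The weights of $P$ therefore satisfy the hypotheses of Lemma B.2. Their Lipschitz constants may depend on $\mathcal X$, but the bound in that lemma does not.

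Let $\mathcal T$ be the space of signed measures on $\operatorname{supp}P$ with mass zero. A nonnegative weight has derivative zero wherever it vanishes and is differentiable. Hence $D_jP\in\mathcal T$ almost surely.

Positive weights remain positive under small perturbations. So, for $\mu\in\mathcal T$, the optimality condition $\int\Phi_{s,P}\,d\mu=0$ persists along $s+uh_j$ for small $u$. Differentiating it with (A.6) gives
$$\langle\mu,D_jP\rangle_P=\Gamma_s(\mu,h_j)\qquad(\mu\in\mathcal T). \tag{B.5}$$

**Step 2: reweighting barely moves high moments.** Let $\pi_l\in\mathcal T$ represent $a_l$ on $\mathcal T$ with respect to $\langle\cdot,\cdot\rangle_P$. By (B.1) and (B.5), $\|DP-\pi_l\|_P\le\Lambda^{-k}$. Expanding the square gives
$$\|\pi_l\|_P^2+\|DP\|_P^2\le2\,D[a_l(P)]+\Lambda^{-2k}.$$
Since $l!\ge k!/d^k$, we have $|a_l(P)|\le B^k/\sqrt{l!}\le C^k/\sqrt{k!}$. Lemma B.2 yields
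$$\mathbb E\Big[\chi\big(\|\pi_l\|_P^2+\|DP\|_P^2\big)\Big]\le\frac{C^k}{\sqrt{\epsilon\,k!}}+\Lambda^{-2k}. \tag{B.6}$$

**Step 3: counting atoms.** Suppose that $P$ has more than $\binom{n+d}{d}$ atoms. Then some $\mu\in\mathcal T$ with $\|\mu\|_P=1$ annihilates all polynomials of degree at most $n$. Lemma A.1(2) gives $1\le\sum_{|l|>n}C_0^{|l|}\|\pi_l\|_P$.

There are at most $d^k$ multi-indices of order $k$, so $\sum_{l\ne0}(2d)^{-|l|}\le1$. Cauchy–Schwarz then gives
$$1\le\sum_{|l|>n}(2dC_0^2)^{|l|}\|\pi_l\|_P^2 .$$
By Markov's inequality, (B.6) and $\Lambda=2dC_0$,
$$\mathbb P\left(|\operatorname{supp}P|>\binom{n+d}d,\ [s]\le M\right)\le\sum_{k>n}\left(2^{-k}+\frac{C^k}{\sqrt{\epsilon\,k!}}\right)\le2^{-n}+\frac{C^n}{\sqrt{\epsilon\,n!}}.$$

**Step 4: removing the grid.** Support size is lower semicontinuous under weak convergence. Lemma A.2 and Fatou's lemma therefore give (3.1). Letting $n\to\infty$ and then $M\to\infty$ proves that $N<\infty$ almost surely. □

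### B.4 The First Variation Is Not Flat

The same perturbations give a lower bound on the derivatives of $\Phi^\star$, which we use in Appendix C.

**Proposition B.3** (Anti-concentration). Under Assumption 3.1,
$$\mathbb P\big(|\partial^l\Phi^\star(0)|<1,\ [s]\le M\big)\le4^{1-k}+\frac{C^k}{\sqrt{\epsilon\,k!}}.$$

*Proof.* Work on a grid as above, and put $Y=\partial^l\Phi_{s,P}(0)/\sqrt{l!}$. This is (A.5) evaluated at $\mu=\nu_l$. By (A.6), (B.1), $a_l(\nu_l)=1$ and Lemma A.1(1),
$$DY\le2C_0^k\|DP\|_P-2+2(C_0/\Lambda)^k\le-\tfrac12+2C_0^{2k}\|DP\|_P^2 .$$
Let $b=1/\sqrt{l!}$. Choose a smooth $\psi$ with $|\psi|\le2b$, $0\le\psi'\le1$, and $\psi'=1$ on $[-b,b]$. Multiplying by $\chi\psi'(Y)$ and taking expectations gives
$$\tfrac12\,\mathbb P(|Y|<b,\ [s]\le M)\le-\mathbb E\big[\chi\,D[\psi(Y)]\big]+2C_0^{2k}\,\mathbb E\big[\chi\|DP\|_P^2\big].$$
Lemma B.2 bounds the first term and (B.6) bounds the second. This proves the claim on every grid. Lemma A.2 and Fatou's lemma transfer it to $\Phi^\star$. □

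### B.5 Proof of Corollary 3.4

*Proof.* Let $f^P_t(y)=\mathbb E_P[X_0\mid X_t=y]$ and $\omega=\int_{t_0}^Tt^{-2}dt$.

**Step 1: existence.** We have $\mathcal S_s(P)=\iint t^{-2}|f_t-f_t^P|^2p_t$ and $\mathbb E|X_0|^2\le\mathbb E|f^P_t(X_t)|^2+dT$. Since $f$ is bounded, a minimizing sequence has bounded second moments. Along a weakly convergent subsequence, $p_t$ and $\nabla p_t$ converge pointwise. By Fatou's lemma, the limit is a minimizer.

**Step 2: optimality.** Let $P$ be any minimizer. For a denoiser $g$, put $R_g(x)=\int_{t_0}^Tt^{-2}\,\mathbb E|g_t(x+\sqrt t\,\xi)-x|^2dt$. Orthogonality of conditional expectation gives
$$\mathcal S_s(P')=\int(R_f-R_{f^P})\,dP'+\iint t^{-2}|f_t^{P'}-f_t^P|^2p_t' .$$
Take $P'=(1+uv)P$, where $v$ is bounded and $\int v\,dP=0$. Then
$$f_t^{P'}-f_t^P=\frac{u\,\mathrm{Cov}(X_0,v(X_0)\mid X_t)}{1+u\,\mathbb E[v(X_0)\mid X_t]},$$
so the last integral is $O(u^2)$. It follows that $R_f-R_{f^P}$ is constant $P$-almost everywhere.

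**Step 3: compact support.** Suppose that the support is unbounded. Choose support points $x_j$ at which this constant is attained, with $|x_j|\to\infty$ and $x_j/|x_j|\to e$. For any support point $z$,
$$|f_t^P(y)-y|^2\le2t\log\frac1{(2\pi t)^{d/2}p_t(y)}\le(|y-z|+1)^2+C_z .$$
The first inequality is conditional Jensen applied to $e^{|X_0-y|^2/(2t)}$, as in Jiang & Zhang (2009). The second holds because the unit ball around $z$ has positive mass. Minkowski's inequality now gives
$$\limsup_j\Big(\sqrt{R_{f^P}(x_j)/\omega}-|x_j|\Big)\le1+2\sqrt{dT}-z\cdot e .$$
We can make $z\cdot e$ arbitrarily large, while $\sqrt{R_f(x)/\omega}\ge|x|-\sup|f|$. Hence $(R_f-R_{f^P})(x_j)\to\infty$, a contradiction.

Every minimizer thus equals $P^\star$ for all sufficiently large integers $B$, which also proves uniqueness. Theorem 3.3 holds almost surely for all integers $B$ simultaneously. □

## C PROOFS FOR THE SHARP ASYMPTOTICS

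Write $Q=P^{\rm data}$. By Assumption 3.2, it suffices to work on the event $\{[s]\le M,\ \mathcal E_1\le M\epsilon\}$, letting first $\epsilon\to0$ and then $M\to\infty$. On this event $\mathcal S_s(P^\star)\le M\epsilon$. If $k\sim an_\epsilon$ for a fixed $a>0$, then
$$k!=\epsilon^{-a+o(1)},\qquad C^k=\epsilon^{-o(1)},\qquad \epsilon^{1/k}=(\log(1/\epsilon))^{-1/a+o(1)}. \tag{C.1}$$

### C.1 Polynomial Tools and Moment Matching

We use four classical facts. In the first three, $g$ is a nonzero polynomial of degree at most $k\ge1$. The constants depend only on $d$ and $B$.

* **(P1)** The absolute values of the coefficients of $g$ sum to at most $C^k\sup_K|g|$. This follows by expansion in tensor Chebyshev polynomials.
* **(P2)** If $E\subset K$ has positive volume, then $\sup_K|g|\le(4d\operatorname{vol}K/\operatorname{vol}E)^k\sup_E|g|$ (Brudnyi & Ganzburg, 1973).
* **(P3)** If $k\rho\le1$, the $\rho$-neighborhood of $K\cap\{g=0\}$ has volume at most $Ck\rho$ (Wongkew, 1993).
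* **(P4)** Every 1-Lipschitz function on $K$ is uniformly within $C/k$ of a polynomial of degree at most $k$ (Jackson's theorem).

**Lemma C.1** (Moment matching). Fix $\delta\in(0,1)$. Uniformly over $P\in\mathcal P(K)$ with $\mathcal S_s(P)\le2M\epsilon$ and polynomials $g$ of degree at most $(1-\delta)n_\epsilon$,
$$\Big|\int g\,d(P-Q)\Big|\le\epsilon^{\delta/2-o(1)}\sup_K|g| .$$

*Proof.* Splitting the integral at $|y|=R$ and using (A.1) gives
$$\iint|s_t^P-s_t^Q|^2p_t\le2\mathcal S_s(P)+2e^{C(1+R)}\mathcal E_1+Ce^{-cR^2}.$$
For $R=C'\sqrt{\log(1/\epsilon)}$ with $C'$ large, the right side is at most $\epsilon^{1-o(1)}$. Apply (A.2) for $Q_t$ to $\sqrt{p_t/q_t}$. For some $t\in[t_0,T]$, this gives
$$\int(\sqrt{p_t}-\sqrt{q_t})^2\le2\,\mathrm{Var}_{Q_t}\big(\sqrt{p_t/q_t}\big)\le\epsilon^{1-o(1)}.$$
By (A.3), Cauchy–Schwarz and (A.4),
$$\Big|\int x^l\,d(P-Q)\Big|\le\epsilon^{1/2-o(1)}\Big(2\int H_{l,t}^2(p_t+q_t)\Big)^{1/2}\le C^{|l|}\sqrt{l!}\,\epsilon^{1/2-o(1)}.$$
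Conclude by (P1) and (C.1). □

### C.2 Proof of Theorem 3.5

*Proof.* **Step 1: upper bound.** For $n=\lceil(1+\delta)n_\epsilon\rceil$, the right side of (3.1) tends to zero by (C.1). Since $\binom{n+d}{d}\sim n^d/d!$ and $\delta$ is arbitrary, the upper bound follows.

**Step 2: lower bound.** Let $r=\lfloor(1-\delta)n_\epsilon/2\rfloor$. If $N<\binom{r+d}{d}$, some polynomial $g$ of degree at most $r$, with $\sup_K|g|=1$, vanishes on $\operatorname{supp}P^\star$. By (P2), the set $\{x\in K:|g(x)|\le\rho^r\}$ has volume at most $4d\rho\operatorname{vol}K$. Since $Q$ has a density, a small fixed $\rho$ makes its $Q$-mass at most $1/2$. Therefore
$$\int g^2\,d(Q-P^\star)\ge\rho^{2r}/2=\epsilon^{o(1)},$$
contradicting Lemma C.1 for small $\epsilon$. Since $\delta$ is arbitrary, the lower bound follows.

**Step 3: dimension one.** Let $k=\lceil(1+\delta)n_\epsilon\rceil$ and $k'=\lceil(1+3\delta)n_\epsilon\rceil$. By Proposition B.3, $|\Psi^{(k)}(0)|\ge1$ outside an event of vanishing probability.

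The function $\Psi$ is nonnegative on $K$ and vanishes at every atom. It therefore has at least $2N-2$ zeros in $K$, counted with multiplicity. If $2N-2\ge k'$, Rolle's theorem gives $k'-k$ zeros of $\Psi^{(k)}$ in $K$. The Hermite interpolation remainder, (A.7) and (C.1) then yield
$$|\Psi^{(k)}(0)|\le\frac{B^{k'-k}\sup_K|\Psi^{(k')}|}{(k'-k)!}\le\frac{C^{k'}\sqrt{\epsilon\,k'!}}{(k'-k)!}=\epsilon^{\delta/2-o(1)},$$
a contradiction. Thus $N\le k'/2+1$. Together with Step 2, this proves $N/n_\epsilon\to1/2$. □

### C.3 Proof of Theorem 3.6

*Proof.* Let $k=\lceil(1+\beta/8)n_\epsilon\rceil$ and $k'=\lceil(1+2\beta)n_\epsilon\rceil$. Let $\Pi$ be the Taylor polynomial of $\Psi$ at zero of degree $k'$. Put $b=\epsilon^{1+\beta/2}$ and
$$E=\{x\in K:|\Pi(x)|\le2b\}.$$

**Step 1: concentration on $E$.** By Taylor's theorem, (A.7) and (C.1), for small $\epsilon$,
$$\sup_K|\Psi-\Pi|\le C^{k'}\sqrt{\epsilon/k'!}=\epsilon^{1+\beta-o(1)}\le b .$$
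Since $\Psi\ge0$ on $K$, it follows that $\Psi\ge b$ on $K\setminus E$. For $P$ satisfying (3.3), inequality (A.8) gives $P(K\setminus E)\le\epsilon^{1+\beta}/b=\epsilon^{\beta/2}$.

**Step 2: the volume of $E$.** By Proposition B.3, outside an event of vanishing probability, the coefficient of $x_1^k$ in $\Pi$ has absolute value at least $1/k!$. By (P1), $\sup_K|\Pi|\ge\epsilon^{1+\beta/8+o(1)}$. Then (P2), (C.1) and $1+2\beta\le3$ give
$$\operatorname{vol}E\le4d\operatorname{vol}K\cdot\big(\epsilon^{3\beta/8-o(1)}\big)^{1/k'}\le(\log(1/\epsilon))^{-\beta/9}.$$
Because $Q$ has a density, $Q(E)\to0$. Hence $\mathrm{TV}(P,Q)\ge P(E)-Q(E)\ge1-o(1)$.

**Step 3: Wasserstein lower bound.** A point of $K$ within distance $\rho$ of $E$ lies either in $E$ or within distance $\rho$ of $K\cap\{\Pi^2=4b^2\}$. The polynomial $\Pi$ is nonconstant, so by (P3) these points have volume at most $\operatorname{vol}E+Ck'\rho$ when $2k'\rho\le1$. Take $\rho=c/n_\epsilon$, with $c=c(d,B,Q)$ small enough that their $Q$-mass is at most $1/2$. Testing against the 1-Lipschitz function $\min\{\operatorname{dist}(\cdot,E),\rho\}$ gives
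$$W_1(P,Q)\ge\rho\big(1/2-\epsilon^{\beta/2}\big).$$

**Step 4: Wasserstein upper bound.** Condition (3.3) implies $\mathcal S_s(P)\le2M\epsilon$. By (P4), a 1-Lipschitz function vanishing at zero is within $C/n_\epsilon$ on $K$ of a polynomial of degree at most $n_\epsilon/2$. That polynomial is bounded on $K$ by a constant depending only on $d$ and $B$. Lemma C.1 with $\delta=1/2$ and Kantorovich duality give
$$W_1(P,Q)\le 2C/n_\epsilon+\epsilon^{1/4-o(1)},$$
which is at most $3C/n_\epsilon$ for small $\epsilon$. □
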